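\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newcommand{\bidiag}{\textsc{BiDiag}\xspace}
\newcommand{\rbidiag}{\textsc{R-BiDiag}\xspace}
\newcommand{\sbidiag}{\textsc{S-BiDiag}\xspace}
\newcommand{\Greedy}{\textsc{Greedy}\xspace}
\newcommand{\GE}{\mathit{GE}}
\newcommand{\TS}{\mathit{TS}}
\newcommand{\TT}{\mathit{TT}}
\newcommand{\Wmin}{W^{*}}

\title{The Minimum Work of Tiled Bidiagonalization\\ by Ordered Eliminations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much work the usual tile kernels need to reduce a full matrix of
$p\times q$ tiles, $p\ge q$, to band bidiagonal form, when zeros may be
destroyed and created again at will. We answer for \emph{ordered} algorithms: row
transformations create zeros below the diagonal with a pivot above, column
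transformations create zeros above the diagonal with a pivot on the left, and
zeros are tracked structurally. We show that: (i)~every such algorithm needs at
least $6pq^2+2q^3-6q^2+2$ units of work, which is $2mn^2+\frac23n^3$ flops to
leading order for an $m\times n$ matrix; (ii)~for square matrices, the tiled
Golub--Kahan algorithm \bidiag meets this bound exactly; and (iii)~for all
shapes, a new tiled algorithm, \sbidiag, meets it within $O(q^{5/2})$. With
another value of its parameter, and for $p=o(q^2)$, \sbidiag has asymptotically
minimal work in this class together with a critical path of at most
$(12+o(1))q\log_2q$, which is that of R-bidiagonalization with greedy trees. For
the same class, we determine to leading order the trade-off between work and
storage. The lower bounds rest on a dimension count.
\end{abstract}

\section{Introduction}

The subject of this paper is the operation count of bidiagonalization, the
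reduction that dominates the cost of computing the singular values of a dense
matrix. Tiled algorithms carry out its expensive part, from full to band
bidiagonal form, with a few kernels acting on $n_b\times n_b$ tiles. Faverge,
Langou, Robert and Dongarra~\cite{FLRD} compare two such algorithms on an
$m\times n$ matrix of $p\times q$ tiles, $p\ge q$. \bidiag alternates QR and LQ
steps, and takes about $4mn^2-\frac43n^3$ flops. \rbidiag begins with a complete
QR factorization, takes about $2mn^2+2n^3$ flops, and wins when $m>\frac53n$.

These authors remark that \rbidiag saves flops although it fills in zeros that
it has already paid for. This leads to a question. Once zeros may be destroyed,
how low can the work go, and at what price in critical path and in memory?

We answer it for the \emph{ordered} algorithms defined in
Section~\ref{sec.ordered}. Their row eliminations target the part below the
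diagonal and use a pivot above the target, and their column eliminations obey the
transposed rule. Zeros are tracked structurally, so numerical cancellation is not
exploited. The trees, the interleaving of rows and columns, and the amount of
fill-in are arbitrary. Work is counted in units of $n_b^3/3$ flops. Our results
are as follows.
\begin{itemize}
\item \emph{Every zero has a price.} An ordered sequence of plane rotations
performs at least $\sum(n-\min(i,j))$ elementary updates, where the sum is over
the zeros $(i,j)$ that it leaves, whatever their pattern
(Theorem~\ref{th.price}). So the $\frac83n^3$ flops of Golub and Kahan on a
square matrix are optimal in this class, to leading order.

\item Every ordered tiled algorithm has work at least
\[ \Wmin(p,q)=6pq^2+2q^3-6q^2+2, \]
and \bidiag has exactly this work when $p=q$ (Theorem~\ref{th.lower}).

\item A new ordered tiled algorithm, \sbidiag, has work $\Wmin+O(q^{5/2})$ for
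all $p\ge q$ (Theorem~\ref{th.work}). At $p=\frac53q$, it asymptotically saves a
quarter of the work of both \bidiag and \rbidiag. For $p=o(q^2)$, it can also be
tuned to have work $(1+o(1))\Wmin$ and a critical path of at most
$(12+o(1))q\log_2q$ (Theorem~\ref{th.cp}).

\item In an ordered tiled algorithm, each extra tile of left Householder vectors
saves at most $12(p-q)$ units over \bidiag. This rate is attained, to leading
order, until the work reaches $\Wmin$ (Theorem~\ref{th.storage}). If the kernels
also apply the left transformations to $\nu$ full tile columns, \bidiag is
exactly optimal in the class for $p\le q+\nu$, and \sbidiag is asymptotically
optimal beyond (Theorem~\ref{th.vectors}).
\end{itemize}

Section~\ref{sec.related} reviews earlier work. Section~\ref{sec.algos} defines
the class of algorithms and presents \sbidiag. Section~\ref{sec.lower} proves the
lower bounds, and Section~\ref{sec.upper} shows that they are asymptotically
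tight. Section~\ref{sec.conclusion} lists what remains open.

\section{Related Work}
\label{sec.related}

{\bf From full to bidiagonal form.} In 1965, Golub and Kahan~\cite{GK} introduced
the reduction by alternating Householder reflectors. The preliminary QR
factorization is due to Lawson and Hanson~\cite{LH} and to Chan~\cite{Chan}, who
found the crossover $\frac53$. In 1994, Bau~\cite{Bau} (see also~\cite{TB})
improved on both for $n<m<2n$ with a three-step method, which postpones the QR
factorization.

\medskip\noindent
{\bf Keeping the R-factor triangular.} Chan~\cite{Chan} also observed that
rotations of adjacent rows and columns can bidiagonalize $R$ while preserving its
triangular shape. With fast Givens rotations, the total is $2mn^2+\frac23n^3$
flops. This count is therefore not new as an upper bound. We prove that it is
optimal among ordered algorithms, and we reach it with tile kernels and a short
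critical path. The idea of maintaining only a \emph{block} triangular shape,
which \sbidiag uses, is familiar from blocked Hessenberg-triangular
reduction~\cite{KKQQ}.

\medskip\noindent
{\bf Band and tiled algorithms.} In 1999, Gro{\ss}er and Lang~\cite{GL} studied
several blocked reductions to band form. Ltaief, Kurzak and Dongarra~\cite{LKD}
gave a tiled one in 2010. In 2016, Faverge et al.~\cite{FLRD} analyzed \bidiag
and \rbidiag with various trees. For $p=o(q^2)$, they obtain a critical path of
$(12+o(1))q\log_2q$ for \rbidiag with \Greedy trees.

\medskip\noindent
{\bf Lower bounds.} For tiled QR factorization without fill-in, all elimination
lists have the same work, $6pq^2-2q^3$~\cite{BJLR}. Ballard et al.~\cite{BDHS}
bound the communication of two-sided reductions in terms of the number of
multiplications performed, under a forward-progress assumption. We know of no
earlier bound with a sharp constant on the work itself when zeros may be
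destroyed. Some restriction on the algorithms is needed, since fast matrix
multiplication gives subcubic dense linear algebra~\cite{DDH}. Our potential
function borrows infinitesimal flexes from rigidity theory~\cite{AR}.
Kalai~\cite{Kalai} used such a dimension count to analyze a process on graphs.

\section{Ordered Bidiagonalization Algorithms}
\label{sec.algos}

\subsection{Kernels and operations}
\label{sec.ordered}

We use the kernels and weights of~\cite{BJLR,FLRD}. A \emph{row operation} is one
panel kernel in tile column $k$, followed by its update kernels. There are three
kinds, listed in Table~\ref{tab.kernels}.
\begin{itemize}
\item $\GE(i,k)$, with $k\le i$, makes tile $(i,k)$ upper triangular.
\item $\TS(i,\pi,k)$, with $\pi<i$ and $k<i$, zeroes tile $(i,k)$ using the pivot
tile $(\pi,k)$. The pivot tile must be upper triangular, and it remains so.
\item $\TT(i,\pi,k)$ does the same, under the same conditions, when tile $(i,k)$
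is also upper triangular.
\end{itemize}
There is one update kernel for each tile column $l\ne k$ in which some row
involved has a nonzero tile. Tiles written by an update kernel become full.
\emph{Column operations} are the transposes of row operations.

\begin{table}[htb]
\centering
\begin{tabular}{|c||c|c||c|c||c|}
\hline
Operation & Panel & Weight & Update & Weight & Reflectors (tiles)\\ \hline
$\GE$ & GEQRT & 4 & UNMQR & 6 & $1/2$\\
$\TS$ & TSQRT & 6 & TSMQR & 12 & $1$\\
$\TT$ & TTQRT & 2 & TTMQR & 6 & $1/2$\\ \hline
\end{tabular}
\caption{Kernel weights, and storage taken by the Householder vectors.}
\label{tab.kernels}
\end{table}

An \emph{ordered tiled algorithm} is any finite sequence of row and column
operations that starts from $p\times q$ full tiles, $p\ge q$, and ends in band
bidiagonal form: tiles $(k,k)$ upper triangular, tiles $(k,k+1)$ lower
triangular, and all others zero. Its \emph{work} $W$ is the total weight of its
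kernels. Let $\sigma$ and $\sigma'$ be the total storage for the reflectors of
its row operations and of its column operations. The part of the matrix below the
diagonal offers $pq-q^2/2$ tiles, so we call
\[ \rho=\sigma-(pq-q^2/2) \]
the \emph{extra storage}.

\subsection{Bidiagonalization and R-Bidiagonalization}

A QR step on $u\times v$ full tiles reduces the first tile column onto its top
tile along a tree. Since a $\TS$ costs the same as a $\GE$ and a $\TT$ together,
every tree stores $u-\frac12$ tiles of reflectors and has work
\[ w(u,v)=3(2u-1)(2v-1)+1 . \]
This expression is symmetric, so it also gives the work of an LQ step. For all
$d,t\ge0$ we have $\sum_{v=1}^{t}w(d+v,v)=4t^3+6dt^2$.

\bidiag performs $QR(1),LQ(1),\dots,LQ(q-1),QR(q)$. Step $QR(k)$ acts on
$(p-k+1)\times(q-k+1)$ tiles, and $LQ(k)$ on $(p-k+1)\times(q-k)$ tiles. The QR
steps add up to $6pq^2-2q^3$, and the LQ steps to $4(q-1)^3+6(p-q+1)(q-1)^2$.
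Hence \bidiag has
\begin{equation}
\label{eq.bidiag}
W=\Wmin+6(p-q)(q-1)^2,\qquad \rho=0,\qquad \sigma'=(q-1)^2/2 .
\end{equation}
The three-step method stops \bidiag when $t$ LQ steps remain, factors the
trailing matrix, and continues on its R-factor, treated as a full square matrix.
The same sums give
\begin{equation}
\label{eq.three}
W=\Wmin+6(p-q)\left((q-1)^2-t^2\right)+4t^3,\qquad \rho=t^2/2 .
\end{equation}
\rbidiag is the case $t=q-1$. For a fixed ratio $p/q>1$, all these algorithms
exceed $\Wmin$ by a term of order $q^3$.

\subsection{S-Bidiagonalization}

\sbidiag (S for sliding) has an integer parameter $s\ge1$. After a QR
factorization, it keeps the active matrix block upper triangular, with diagonal
blocks of at most $s\times s$ tiles. The blocks slide down the diagonal by one
tile at each step.

At step $k$, let $v=q-k$ and $h=\lfloor(v-1)/s\rfloor$. We cut the indices
$k+1,\dots,q$ into consecutive groups $I_0,\dots,I_h$, all of size $s$ except
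perhaps the last. The first index of $I_g$ is $c_g=k+1+gs$.
Algorithm~\ref{alg.S} gives the operations, and Figure~\ref{fig.S} shows one
step.

\begin{algorithm}[htb]
\DontPrintSemicolon
QR factorization of the $p\times q$ matrix, with \Greedy trees\;
\For{$k=1$ \KwTo $q-1$}{
  \For{$g=0$ \KwTo $h$}{
    LQ tree: reduce the tiles $(k,j)$, $j\in I_g$, onto $(k,c_g)$\;
  }
  \For{$g=h$ \textnormal{\textbf{down to}} $0$}{
    \lIf{$g<h$}{$C_g$: zero $(k,c_{g+1})$ with $(k,c_g)$, by a column $\TT$}
    QR tree: reduce the tiles $(i,c_g)$, $i\in I_g$, onto $(c_g,c_g)$\;
    \lIf{$g<h$}{$T_g$: zero $(c_{g+1},c_g)$ with $(c_g,c_g)$, by a row $\TS$}
  }
}
\caption{\sbidiag. The trees inside the groups are binomial.}
\label{alg.S}
\end{algorithm}

\begin{figure}[htb]
\[
\left[\begin{smallmatrix}
\times&\times&\times&\times&\times&\times&\times\\
&\times&\times&\times&\times&\times&\times\\
&\times&\times&\times&\times&\times&\times\\
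&\times&\times&\times&\times&\times&\times\\
&&&&\times&\times&\times\\
&&&&\times&\times&\times\\
&&&&\times&\times&\times
\end{smallmatrix}\right]
\longrightarrow
\left[\begin{smallmatrix}
\times&\times&&&&&\\
&\times&\times&\times&\times&\times&\times\\
&\times&\times&\times&\times&\times&\times\\
&\times&\times&\times&\times&\times&\times\\
&\times&&&\times&\times&\times\\
&&&&&\times&\times\\
&&&&&\times&\times
\end{smallmatrix}\right]
\longrightarrow
\left[\begin{smallmatrix}
\times&\times&&&&&\\
&\times&\times&\times&\times&\times&\times\\
&&\times&\times&\times&\times&\times\\
&&\times&\times&\times&\times&\times\\
&&\times&\times&\times&\times&\times\\
&&&&&\times&\times\\
&&&&&\times&\times
\end{smallmatrix}\right]
\]
\caption{A step with $v=6$ and $s=3$: at the start, after $C_0$, and at the end.}
\label{fig.S}
\end{figure}

To prove correctness, we show that the following holds at the start of step $k$.
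Tile rows $1,\dots,k-1$ and tile columns $1,\dots,k$ have their final form, tile
rows beyond $q$ are zero, and
\begin{equation}
\label{eq.inv}
\text{tile }(i,j)\text{ is zero whenever }j<c_g\le i\text{ for some }g .
\end{equation}
The QR factorization establishes this for $k=1$. The LQ trees only combine
columns of the same group, so they preserve~\eqref{eq.inv}.

We claim that iteration $g$ of the descending loop writes only in columns
$\ge c_g$ and, if $g<h$, only in rows $\le c_{g+1}$, and that it leaves tile
$(i,j)$ zero whenever $j\le c_g<i$. For $g=h$, this follows from~\eqref{eq.inv}.
Let $g<h$. The earlier iterations have not touched the columns $<c_{g+1}$, and
they have left column $c_{g+1}$ zero below row $c_{g+1}$. Hence $C_g$ updates at
most the rows $k+1,\dots,c_{g+1}$, and column $c_g$ is still zero below row
$c_{g+1}$ afterwards. The QR tree and $T_g$ then zero the tiles
$(c_g+1,c_g),\dots,(c_{g+1},c_g)$. They only combine the rows
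$c_g,\dots,c_{g+1}$, which are zero to the left of column $c_g$. This proves the
claim.

The later iterations write only in rows $\le c_g$, so these zeros survive. The
groups of step $k+1$ begin at the indices $c_g+1$, so~\eqref{eq.inv} holds again.
Finally, no update kernel of step $k$ writes in row $k$. The tiles $(k,c_g)$ are
thus lower triangular when the operations $C_g$ use them, and row $k$ and column
$k+1$ end in their final form. So \sbidiag is an ordered tiled algorithm.

\section{Lower bounds}
\label{sec.lower}

We first work with scalars, and return to tiles in Section~\ref{sec.tiles}.

\subsection{Ordered rotations}

Let $m\ge n$. A \emph{pattern} $P$ is a set of positions in an $m\times n$
matrix, and the positions outside $P$ are its \emph{zeros}. An \emph{ordered row
rotation} is given by a target $(i,k)$ and a pivot row $\pi$, with $\pi<i$ and
$k<i$. Its \emph{support} is
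\[ U=\{k\}\cup\{l : (i,l)\in P \text{ or } (\pi,l)\in P\}. \]
It replaces the pattern of row $\pi$ by $U$, and that of row $i$ by
$U\setminus\{k\}$. It performs one \emph{update} for each index
$l\in U\setminus\{k\}$. We call the update \emph{inner} if $l<i$, and
\emph{outer} if $l\ge i$. Ordered column rotations, and their inner and outer
updates, are defined by transposition.

We fix any sequence of ordered rotations that starts from the full pattern. Its
\emph{cost} is its number of updates, and $Z$ is its final set of zeros. A
diagonal position is never a target, so it always stays in the pattern.

\subsection{Inner updates}

Fix a row $i$, and let $\mu=\min(i-1,n)$. Let $\delta$ be the current number of
positions $(i,l)\in P$ with $l<i$. It starts at $\mu$ and ends at some $\mu-z$.
It can only decrease through a row rotation with its target in row $i$, and then
by one. The number of inner updates of this rotation is the new value of
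$\delta$. These rotations thus perform at least
\[ (\mu-1)+\dots+(\mu-z)\ \ge \sum_{k<i,\ (i,k)\in Z}(\mu-k) \]
inner updates. The same argument applies to each column $j$, with $\mu=j-1$. In
total, the number of inner updates is at least
\begin{equation}
\label{eq.inner}
\sum_{(i,j)\in Z}\Big(\min\big(\max(i,j)-1,\,n\big)-\min(i,j)\Big).
\end{equation}

\subsection{Outer updates}

Outer updates cannot be counted row by row. In a band matrix, a rotation creates
a zero with very few updates, and the real cost only appears later and elsewhere,
when the fill-in is removed. We capture this deferred cost with a potential.

\subsubsection{A potential on square patterns}

Fix $r\ge1$, and consider $r\times r$ patterns $P$ that contain $(r,r)$. Let
$M(P)$ be the space of real matrices that vanish outside $P$. We say that row $a$
is \emph{pinned} if $(a,r)\in P$, and that column $c$ is \emph{pinned} if
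$(r,c)\in P$. For $A\in M(P)$, a \emph{flex} is a pair $(X,Y)$ of skew-symmetric
$r\times r$ matrices such that:
\begin{itemize}
\item row $a$ of $X$ is zero for every pinned row $a$;
\item row $c$ of $Y$ is zero for every pinned column $c$;
\item $XA+AY\in M(P)$.
\end{itemize}
In words, a flex is an infinitesimal rotation of the unpinned rows and columns
that preserves the zeros. The flexes form a vector space $F(P,A)$. With $z(P)$
the number of zeros of $P$, we let
\[ f(P)=\min_{A\in M(P)}\dim F(P,A),\qquad \phi(P)=z(P)+f(P). \]
The space $F(P,A)$ is the kernel of a matrix whose entries are polynomials in
$A$, so the minimum is attained on a dense open subset of $M(P)$. Transposing $P$
does not change $\phi$. We need three properties.

\paragraph{(P1) $\phi(P)\ge z(P)$, and $\phi$ vanishes on the full pattern.}
The first statement is clear. In the full pattern, all rows and columns are
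pinned, so the only flex is zero.

\paragraph{(P2) Fill-in does not increase $\phi$.}
Let $P^+$ be $P$ with one more position, and let $A\in M(P)$ attain $f(P)$.
Whatever is pinned in $P$ is pinned in $P^+$. So an element of $F(P^+,A)$ belongs
to $F(P,A)$ as soon as $XA+AY$ vanishes at the new position, which is one linear
condition. Hence $f(P^+)\le f(P)+1$, while $z(P^+)=z(P)-1$.

\paragraph{(P3) An ordered rotation with support $U$ increases $\phi$ by at most
one, and does not increase it if $r\notin U$.}
By symmetry, we consider a row rotation, with target $(i,k)$ and pivot $\pi$. Let
$\bar P$ be obtained from $P$ by giving both rows the pattern $U$. The new
pattern is $P'=\bar P\setminus\{(i,k)\}$. We have $\phi(\bar P)\le\phi(P)$ by
(P2), and $z(P')=z(\bar P)+1$. So it suffices to show that $f(P')\le f(\bar P)$,
with strict inequality when $r\notin U$.

Choose $A\in M(\bar P)$ that attains $f(\bar P)$ and has $A_{ik}\ne0$. Let $G$ be
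a plane rotation of rows $\pi$ and $i$ such that $B=GA$ has $B_{ik}=0$. Then
$B\in M(P')$ and $B_{\pi k}\ne0$. The two rows have the same pattern in $\bar P$.
Hence $G$ maps $M(\bar P)$ onto itself, and the two rows are both pinned or both
unpinned. It follows that $(X,Y)\mapsto(GXG^T,Y)$ is an isomorphism from
$F(\bar P,A)$ onto $F(\bar P,B)$, so $\dim F(\bar P,B)=f(\bar P)$.

We now show that
\begin{equation}
\label{eq.incl}
F(P',B)\subseteq F(\bar P,B).
\end{equation}
Since $M(P')\subseteq M(\bar P)$, only the pinning conditions need to be checked.
As $k<i\le r$, the two patterns pin the same rows. They also pin the same columns
unless $i=r$, in which case $\bar P$ pins the columns in $U$, and $P'$ those in
$U\setminus\{k\}$. So let $i=r$ and $(X,Y)\in F(P',B)$. We must show that row $k$
of $Y$ is zero. For $l\in U$, we have $Y_{kl}=0$ by skew-symmetry, since $l$ is
pinned or equal to $k$. Because $(r,r)\in P$, we have $r\in U$, so row $\pi$ is
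pinned. For $l\notin U$, the position $(\pi,l)$ is a zero of $P'$, and therefore
\[ 0=(XB+BY)_{\pi l}=\sum_{c\in U}B_{\pi c}Y_{cl}=B_{\pi k}Y_{kl}. \]
Thus $Y_{kl}=0$ again. This proves~\eqref{eq.incl}, and so $f(P')\le f(\bar P)$.

Finally, suppose that $r\notin U$, so that rows $\pi$ and $i$ are unpinned. Take
$X=e_ie_\pi^T-e_\pi e_i^T$ and $Y=0$. Then $XB\in M(\bar P)$, but
$(XB)_{ik}=B_{\pi k}\ne0$. So the inclusion~\eqref{eq.incl} is strict, which
completes the proof of (P3).

\subsubsection{Application to the leading blocks}

Return to our sequence of rotations, fix $r\le n$, and follow the pattern of the
leading $r\times r$ block. A row rotation with its target in a row $i>r$ can only
add positions to the block, so it does not increase $\phi$, by (P2). If $i\le r$,
then $\pi<r$ and $k<r$, and the rotation acts on the block as an ordered rotation
with support $U\cap\{1,\dots,r\}$. By (P3), it increases $\phi$ by at most one,
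and only if $r\in U$. In that case it performs an outer update with index $r$.
The same holds for column rotations.

By (P1), the number of outer updates with index $r$ is thus at least the number
of positions of $Z$ in the block. Summing over $r$, the number of outer updates
is at least
\begin{equation}
\label{eq.outer}
\sum_{(i,j)\in Z}\max\big(0,\ n+1-\max(i,j)\big).
\end{equation}

\subsection{The price of a zero}

The terms of~\eqref{eq.inner} and~\eqref{eq.outer} that correspond to a zero
$(i,j)$ add up to $n-\min(i,j)$. So the cost is at least $\sum_Z(n-\min(i,j))$.

This bound can be applied a second time. Let $N$ be the number of row rotations.
Append $m-n$ full columns to the matrix, and run the same sequence on the
resulting $m\times m$ pattern. The new columns stay full, the final zeros are the
same, and each row rotation performs $m-n$ more updates. Hence
$\text{cost}+(m-n)N\ge\sum_Z(m-\min(i,j))$. The two inequalities give our first
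theorem.

\begin{theorem}
\label{th.price}
Let $m\ge n$. A sequence of ordered rotations that starts from the full
$m\times n$ pattern, contains $N$ row rotations, and ends with the set of zeros
$Z$, has cost at least
\[ \sum_{(i,j)\in Z}\big(n-\min(i,j)\big)+(m-n)\max\big(0,\,|Z|-N\big). \]
\end{theorem}

For the upper bidiagonal form, the sum equals $n(n-1)(3m+n-5)/6$. When $m=n$, the
Golub--Kahan order attains it exactly, since it zeroes each entry of column $k$
or row $k$ once, with $n-k$ updates. At four flops per update, which is the rate
of Householder reflectors and of fast Givens rotations, the leading term is
$2mn^2+\frac23n^3$.

\subsection{From rotations to tiles}
\label{sec.tiles}

Fix an ordered tiled algorithm. Its list of operations makes sense for every tile
size $b$. We replace each row operation by rotations. For $x=1,\dots,b$ in turn,
we zero entries $(y,x)$ of tile $(i,k)$:
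\begin{itemize}
\item for $\GE$, those with $y>x$, the pivot being row $x$ of tile row $i$;
\item for $\TS$, all of them, the pivot being row $x$ of tile row $\pi$;
\item for $\TT$, those with $y\le x$, the pivot being row $x$ of tile row $\pi$.
\end{itemize}
Column operations are treated by transposition. The conditions of
Section~\ref{sec.ordered} make all these rotations ordered. By induction, after
each operation the scalar pattern lies within the zero, triangular and full
shapes of the tiles.

If the operation has $e$ update kernels, a rotation of stage $x$ performs at most
$b-x+eb$ updates. The three operations have $b-x$, $b$ and $x$ rotations at stage
$x$. Summing over $x$, their costs are at most
\[
\frac{b^3}{12}(4+6e),\qquad \frac{b^3}{12}(6+12e),\qquad \frac{b^3}{12}(2+6e),
\]
up to terms $O(b^2)$. The factors in parentheses are the weights of
Table~\ref{tab.kernels}. The numbers of rotations are $b^2/2$, $b^2$ and $b^2/2$,
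up to terms $O(b)$. So the whole sequence has cost at most $Wb^3/12+O(b^2)$, and
$N=\sigma b^2+O(b)$. The hidden constants depend on the algorithm but not on $b$.

At the end, $Z$ contains all $(i,j)$ with $j<i$ or $j>i+b$. With $m=pb$ and
$n=qb$, this gives $|Z|-N\ge\big(\frac12(q-1)^2-\rho\big)b^2-O(b)$. It also shows
that $\sum_Z(n-\min(i,j))$ is at least
\[
b^3\int_0^q(p-x)(q-x)\,dx+b^3\int_0^{q-1}(q-1-x)(q-x)\,dx-O(b^2),
\]
and the two integrals add up to $\Wmin/12$. We apply Theorem~\ref{th.price},
divide by $b^3/12$, and let $b$ tend to infinity. Moreover, each zero below the
diagonal has been the target of a row rotation, and each zero above it the target
of a column rotation, which bounds $\sigma$ and $\sigma'$ from below in the same
limit. Comparing with~\eqref{eq.bidiag}, we obtain the next theorem.

\begin{theorem}
\label{th.lower}
Every ordered tiled algorithm on $p\times q$ tiles, $p\ge q$, has $\rho\ge0$,
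$\sigma'\ge(q-1)^2/2$, and
\[ W\ \ge\ \Wmin(p,q)+(p-q)\max\big(0,\ 6(q-1)^2-12\rho\big). \]
In particular, \bidiag has exactly the least work among all ordered tiled
algorithms when $p=q$, and among those without extra storage for every $p\ge q$.
\end{theorem}

\subsection{Comments}

\paragraph{Multi-step methods.} Theorem~\ref{th.price} allows any intermediate
pattern. It thus covers a reduction to band form followed by any number of
downward bulge-chasing stages.

\paragraph{Zero operands.} An update in which one of the two entries is zero adds
a position to the pattern, and each rotation removes at most one. So there are no
more such updates than rotations. Theorem~\ref{th.price} therefore still holds if
these updates are free and generating a rotation costs one update.

\section{Work and critical path of \sbidiag}
\label{sec.upper}

\subsection{Work}

Consider step $k$, and let $a_g=|I_g|$, so that $\sum_ga_g=v$.
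By~\eqref{eq.inv}, the LQ tree of group $g$ acts within $(gs+a_g+1)\times a_g$
tiles, and its QR tree within $a_g\times(v-gs)$ tiles. Together they cost at most
\[ w(gs+a_g+1,a_g)+w(a_g,v-gs)=6(v+a_g)(2a_g-1)+2 . \]
For $g<h$, the operation $C_g$ has at most $(g+1)s+1$ update kernels, and $T_g$
has at most $v-gs-1$. Together they cost at most $2+12v+6s-6gs$. Summing over
$g$, the work of the step is at most
\[ 12v^2+12\sum_g a_g^2+3h\big(2v-s(h+1)\big)+4h+2-12(v-sh). \]
Since $a_g\le s$ and $sh+1\le v\le s(h+1)$, this is at most
\[ 12v^2-10+12sv+(3v+4)h\ \le\ (12v^2-2)+12sv+\frac{3v^2+v}{s}. \]
We sum over $v=1,\dots,q-1$. The three terms on the right give $4q^3-6q^2+2$,
$6sq(q-1)$ and $q^2(q-1)/s$. The QR factorization adds $6pq^2-2q^3$, and we reach
the following bound.

\begin{theorem}
\label{th.work}
For all $p\ge q$ and $s\ge1$, the work of \sbidiag is at most
\[ \Wmin(p,q)+q^3/s+6sq^2 . \]
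With $s=\lceil\sqrt{q/6}\,\rceil$, it exceeds the minimum over all ordered tiled
algorithms by $O(q^{5/2})$, uniformly in $p$.
\end{theorem}

The gain appears at moderate sizes. Take $q=63$, one of the widths used
in~\cite{FLRD}, and $p=105$. Equations~\eqref{eq.bidiag} and~\eqref{eq.three} and
Theorem~\ref{th.work} give these values, in millions of units:
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
\bidiag & \rbidiag & Best three-step & \sbidiag, $s=3$ & $\Wmin$\\ \hline
$3.945$ & $3.930$ & $3.797$ & $\le3.132$ & $2.977$\\ \hline
\end{tabular}
\end{center}

\subsection{Critical path}

As in~\cite{FLRD}, we assume unbounded resources and no communication. Kernels
that write the same tile run in list order, and an update kernel waits for its
panel kernel. Reflectors are held apart from the tiles. We use two facts
from~\cite[Section~4]{FLRD}. A QR step with a binomial tree on $u$ tile rows
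takes time at most $10+6\lceil\log_2u\rceil$. The critical path $L_{QR}(p,q)$ of
the \Greedy QR factorization is $22q+o(q)$ when $p=o(q^2)$.

In Algorithm~\ref{alg.S}, the QR trees appear to wait for one another. However,
in $C_g$ only the update of row $c_{g+1}$ depends on the previous QR tree, and it
can be delayed. We run step $k$ in four phases.
\begin{enumerate}
\item All LQ trees, in parallel, in time at most $10+6\lceil\log_2s\rceil$.
\item $C_{h-1},\dots,C_0$ in turn, each $C_g$ without its update of row
$c_{g+1}$, in time at most $(2+6)h$.
\item All QR trees, in parallel, in time at most $10+6\lceil\log_2s\rceil$.
\item For $g=h-1,\dots,0$, the delayed update of $C_g$ and then $T_g$, in time at
most $(6+6+12)h$.
\end{enumerate}
We check that this schedule respects the list order in each tile row. Row $k$ is
written by the LQ trees and then by $C_{h-1},\dots,C_0$. A row $i\in I_g$ is
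written by the LQ trees, by $C_{h-1},\dots,C_g$, and by the QR tree of its group.
If $i=c_g$, it is then written by $T_g$, $C_{g-1}$ and $T_{g-1}$, when they
exist. In each case, the four phases follow this order.

Step $k$ thus takes at most $20+12\lceil\log_2s\rceil+32h$, where $h\le(v-1)/s$.
We sum over the steps and combine with Theorem~\ref{th.work}.

\begin{theorem}
\label{th.cp}
With unbounded resources and no communication, the critical path of \sbidiag is
at most
\[ L_{QR}(p,q)+12q\lceil\log_2s\rceil+20q+16q^2/s . \]
If $q\to\infty$, $q\le p=o(q^2)$ and $s=\lceil q/\sqrt{\log_2q}\,\rceil$, then
the work of \sbidiag is $(1+o(1))\Wmin(p,q)$, and its critical path is at most
$(12+o(1))q\log_2q$.
\end{theorem}

\subsection{Switching from \bidiag to \sbidiag}

Let $0\le t\le q-1$. Run \bidiag through step $LQ(q-1-t)$, and then \sbidiag on
the trailing $(p-q+t+1)\times(t+1)$ matrix. This is valid because no column
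operation of \sbidiag involves its first tile column. By~\eqref{eq.bidiag} and
Theorem~\ref{th.work} applied to the trailing matrix, the switch saves at least
$6(p-q)t^2-q^3/s-6sq^2$ over \bidiag. In a step of \sbidiag, the QR trees store
$v-(h+1)/2$ tiles of reflectors, and the operations $T_g$ store $h$. Summing over
$v=1,\dots,t$, this hybrid has
\begin{equation}
\label{eq.hybrid}
\begin{gathered}
W\le\Wmin+6(p-q)\big((q-1)^2-t^2\big)+q^3/s+6sq^2,\\
\rho\le\frac{t^2}{2}\Big(1+\frac1{2s}\Big).
\end{gathered}
\end{equation}
Given a budget $\rho_0\ge0$, take $s=\lceil\sqrt{q/6}\,\rceil$ and the largest
$t\le q-1$ for which this bound on $\rho$ is at most $\rho_0$. Then either
$t=q-1$, or
\[ 2\rho_0<(t+1)^2\Big(1+\frac1{2s}\Big)=t^2+O(q^{3/2}). \]
In both cases,~\eqref{eq.hybrid} matches Theorem~\ref{th.lower} within
$O(pq^{3/2})$, so we have the whole trade-off.

\begin{theorem}
\label{th.storage}
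Uniformly in $p\ge q$ and $\rho_0\ge0$, the least work of an ordered tiled
algorithm with extra storage at most $\rho_0$ is
\[ \Wmin(p,q)+(p-q)\max\big(0,\ 6(q-1)^2-12\rho_0\big)+O(pq^{3/2}). \]
\end{theorem}

\subsection{With singular vectors}

Suppose that the update kernels also apply all left transformations to $\nu$ full
tile columns, and all right transformations to $\nu'$ full tile columns. By
Table~\ref{tab.kernels}, the total work becomes $W+12\nu\sigma+12\nu'\sigma'$. We
bound it with Theorem~\ref{th.lower}. The terms that depend on $\rho$ are
\[ 12\nu\rho+(p-q)\max\big(0,\ 6(q-1)^2-12\rho\big), \]
and their minimum over $\rho\ge0$ is $6(q-1)^2\min(p-q,\nu)$. For the upper
bounds we use~\eqref{eq.bidiag}, and~\eqref{eq.hybrid} with $t=q-1$. The column
operations of a step of \sbidiag store $v-(h+1)/2+h/2=v-\frac12$ tiles, so
\sbidiag also has $\sigma'=(q-1)^2/2$. This proves our last result.

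\begin{theorem}
\label{th.vectors}
In this cost model, every ordered tiled algorithm has total work at least
\[ K=\Wmin(p,q)+12\nu(pq-q^2/2)+6(q-1)^2\big(\nu'+\min(p-q,\nu)\big). \]
If $q\le p\le q+\nu$, then \bidiag has total work exactly $K$. If $p\ge q+\nu$,
then \sbidiag with $s=\lceil\sqrt{q/6}\,\rceil$ has total work
$K+O((q+\nu)q^{3/2})$.
\end{theorem}

To leading order, the crossover is therefore at $p=q$ for singular values alone,
and at $p=2q$ when $n$ left singular vectors are transformed back in this way.

\section{Conclusion}
\label{sec.conclusion}

We have determined what ordered algorithms can gain by destroying zeros. On
square matrices they gain nothing, and \bidiag is exactly optimal. On rectangular
matrices, the largest gain over \bidiag is $2(m-n)n^2$ flops to leading order,
and it requires the extra $n^2/2$ words of reflectors that \rbidiag already
produces. \sbidiag obtains this gain asymptotically with the existing kernels,
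and for $p=o(q^2)$ it can do so without increasing the leading term of the
critical path of \rbidiag.

Three questions remain. First, our lower bound does not cover algorithms that mix
downward and upward eliminations, because the proof of (P3) and the passage to
leading blocks use the ordering. Second, for $p>q$ we leave a gap of $O(q^{5/2})$
between the two bounds on the work. Third, we have not implemented \sbidiag, and
how much of the saving in flops becomes a saving in time has yet to be measured.

\begin{thebibliography}{99}
\bibitem{AR} L.~Asimow and B.~Roth. The rigidity of graphs.
\emph{Trans. Amer. Math. Soc.}, 245:279--289, 1978.

\bibitem{BDHS} G.~Ballard, J.~Demmel, O.~Holtz, and O.~Schwartz. Minimizing
communication in linear algebra. arXiv:0905.2485, 2009.

\bibitem{Bau} D.~Bau. Faster SVD for matrices with small $m/n$. Technical Report
94-1414, Computer Science, Cornell University, 1994.

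\bibitem{BJLR} H.~Bouwmeester, M.~Jacquelin, J.~Langou, and Y.~Robert. Tiled QR
factorization algorithms. arXiv:1104.4475, 2011.

\bibitem{Chan} T.~F. Chan. An improved algorithm for computing the singular value
decomposition. \emph{ACM Trans. Math. Software}, 8:72--83, 1982.

\bibitem{DDH} J.~Demmel, I.~Dumitriu, and O.~Holtz. Fast linear algebra is
stable. \emph{Numer. Math.}, 108:59--91, 2007.

\bibitem{FLRD} M.~Faverge, J.~Langou, Y.~Robert, and J.~Dongarra.
Bidiagonalization with parallel tiled algorithms. arXiv:1611.06892, 2016.

\bibitem{GK} G.~Golub and W.~Kahan. Calculating the singular values and
pseudo-inverse of a matrix. \emph{J. SIAM Ser. B Numer. Anal.}, 2:205--224, 1965.

\bibitem{GL} B.~Gro{\ss}er and B.~Lang. Efficient parallel reduction to
bidiagonal form. \emph{Parallel Comput.}, 25:969--986, 1999.

\bibitem{KKQQ} B.~K{\aa}gstr\"om, D.~Kressner, E.~S. Quintana-Ort\'{\i}, and
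G.~Quintana-Ort\'{\i}. Blocked algorithms for the reduction to
Hessenberg-triangular form revisited. \emph{BIT}, 48:563--584, 2008.

\bibitem{Kalai} G.~Kalai. Weakly saturated graphs are rigid.
\emph{Ann. Discrete Math.}, 20:189--190, 1984.

\bibitem{LH} C.~L. Lawson and R.~J. Hanson. \emph{Solving Least Squares
Problems}. Prentice-Hall, 1974.

\bibitem{LKD} H.~Ltaief, J.~Kurzak, and J.~Dongarra. Parallel two-sided matrix
reduction to band bidiagonal form on multicore architectures.
\emph{IEEE Trans. Parallel Distrib. Syst.}, 21:417--423, 2010.

\bibitem{TB} L.~N. Trefethen and D.~Bau. \emph{Numerical Linear Algebra}. SIAM,
1997.
\end{thebibliography}

\end{document}
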